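# Motif frequencies in bipartite networks: short proofs and corrected tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motif frequencies summarize the local structure of a bipartite network. Under the bipartite expected degree distribution (B-EDD) model, they can be predicted from the frequencies of stars. The main theorem of Ouadah, Latouche and Robin states that the prediction error, divided by the estimated standard deviation of the motif frequency, is asymptotically standard normal. We show that this statement is false: under its own hypotheses, the statistic tends to zero in probability. Under the same hypotheses, we give a short proof that the motif frequency itself is asymptotically normal and that its plug-in variance is consistent. The argument needs one second moment bound and the central limit theorem for independent variables. It also yields two goodness-of-fit statistics that do have a standard normal limit.

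## 1 Introduction

Records of which insects visit which plants, or which countries export which products, form a bipartite graph, whose edges join a top node to a bottom node. The local structure of such a graph is often described by the frequencies of small subgraphs, called motifs (Milo et al., 2002). To interpret these frequencies, one needs a null model that reproduces the density of the graph and the spread of its degrees.

Ouadah, Latouche and Robin (2022), hereafter OLR, use the B-EDD model, an exchangeable bipartite analogue of the model of Chung and Lu (2002). They compare the frequency $F_s$ of a motif $s$ with an estimate $\overline F_s$ of its mean $\phi_s$, built from star frequencies, through
$$
W_s=\frac{F_s-\overline F_s}{\sqrt{\widehat{\mathbb V}_s}}, \tag{1}
$$
where $\widehat{\mathbb V}_s$ estimates the variance of $F_s$. Their Theorem 1 asserts that $W_s$ converges to $\mathcal N(0,1)$ for every non-star motif, under a sparsity condition. (Statement numbers refer to the arXiv version of OLR.)

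**That theorem is false as stated.** The leading fluctuations of $F_s$ and $\overline F_s$ coincide, and we prove that $W_s\to0$ in probability under its hypotheses. We therefore prove three corrected versions. The limit is $\mathcal N(0,1)$ in each of the following cases.

1. The estimate $\overline F_s$ is replaced by $\phi_s$. This is the normality of motif counts announced by OLR, and it needs no additional hypothesis.
2. $F_s$ and $\overline F_s$ are computed on two disjoint blocks of the network, and the two variance estimates are added. This also needs no additional hypothesis.
3. The numerator of (1) is kept and the denominator is replaced by an explicit smaller one. Here we assume a connected motif and heterogeneous degrees on both sides. We show that, without a condition on the degrees, no denominator works.

The method is the projection method of Hoeffding (1948), applied to subgraph counts by Nowicki and Wierman (1988) and to sparse graphon models by Bickel et al. (2011). Our expansion is an instance of the graph-indexed decompositions of Janson and Nowicki (1991); see also Kaur and Röllin (2021) and, for bipartite arrays, Le Minh (2024). For unipartite graphs, Chatterjee et al. (2025) prove normality of subgraph counts over a wider sparsity range, using Stein's method and limit theorems for $U$-statistics.

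We use none of these results. The product form of the B-EDD model reduces the decomposition to multiplying out a product. This replaces the martingale and fourth moment arguments of OLR, and one further inequality handles the plug-in variance.

Section 2 sets out the model and the estimators. Section 3 states the results and their consequences for testing. Section 4 contains all the proofs.

## 2 Motif frequencies in the B-EDD model

### 2.1 The model

The graph $\mathcal G$ has $m$ top nodes, $n$ bottom nodes and incidence matrix $(G_{ij})$. Let $g,h:[0,1]\to\mathbb R^+$ have integral $1$. Let $U_1,\dots,U_m,V_1,\dots,V_n$ be independent and uniform on $[0,1]$, and put
$$
x_i=g(U_i),\qquad y_j=h(V_j).
$$
Given $(U,V)$, the $G_{ij}$ are independent Bernoulli variables with means $\rho x_iy_j$, where $\rho>0$. These means are at most $1$, so $g$ and $h$ are bounded. We identify functions that agree almost everywhere, and write $g_k=\int g^k$ and $h_k=\int h^k$. In particular $g_1=h_1=1$.

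### 2.2 Bipartite motifs

**Motif frequency.** A motif $s$ is a fixed bipartite graph without isolated nodes. We write $d$ for its number of edges, $d_u$ for the degree of its top node $u$, and $e_v$ for the degree of its bottom node $v$. The notation $uv\in s$ means that $uv$ is an edge.

An *embedding* $\alpha$ maps the nodes of $s$ injectively to nodes of $\mathcal G$ of the same type. The frequency $F_s$ is the average, over all embeddings, of
$$
Y_s(\alpha)=\prod_{uv\in s}G_{\alpha(u)\alpha(v)}.
$$
This is the normalized count $N_s/c_s$ of OLR, since each of their positions corresponds to the same number of embeddings.

**Star motifs.** A top star has a single top node, and a bottom star has a single bottom node. The frequencies of the top and bottom stars with $k$ edges are $\Gamma_k$ and $\Lambda_k$. The edge frequency is $F_1=\Gamma_1=\Lambda_1$.

### 2.3 Moments and their estimates

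**Motif probability.** Conditioning on $(U,V)$ gives
$$
\phi_s:=\mathbb E F_s=\rho^{d}\prod_u g_{d_u}\prod_v h_{e_v}
=\frac{\prod_u\mathbb E\Gamma_{d_u}\prod_v\mathbb E\Lambda_{e_v}}{(\mathbb EF_1)^{d}}. \tag{2}
$$
This identity, due to OLR, motivates their estimator
$$
\overline F_s=\frac{\prod_u\Gamma_{d_u}\prod_v\Lambda_{e_v}}{F_1^{d}}. \tag{3}
$$

**Variance of the frequency.** If $\alpha$ and $\beta$ share no node, then $Y_s(\alpha)$ and $Y_s(\beta)$ are independent. Otherwise their product has mean $\phi_S$, where the *super-motif* $S$ is the union of the two copies of $s$ (Picard et al., 2008).

Let $\pi_S$ be the proportion of all pairs $(\alpha,\beta)$ that share a node and whose union is a copy of $S$. Finitely many $S$ occur, including $s$ itself, and
$$
\mathbb V_s:=\operatorname{Var}(F_s)=\sum_S\pi_S(\phi_S-\phi_s^2),
\qquad
\widehat{\mathbb V}_s:=\sum_S\pi_S\big(\overline F_S-\overline F_s^{\,2}\big). \tag{4}
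$$
The second expression is the plug-in variance of OLR.

A statistic is set to $0$ when it is undefined. In each result below, the proof shows that this happens with probability tending to $0$.

## 3 Limit theorems and tests

**Asymptotic framework.** As in OLR, the functions $g,h$ are fixed, $m=\lfloor cN\rfloor$ with $0<c<1$, $n=N-m$, and $\rho=\Theta(m^{-a}n^{-b})$ with $a,b>0$. We fix a motif $s$ with $d\ge2$ edges, which covers all non-star motifs, and we assume their sparsity condition $a+b<2/d$. The proofs use only its consequences
$$
m,n=\Theta(N),\qquad \rho\to0,\qquad N^2\rho^{d}\to\infty. \tag{5}
$$
Since $d\geq 2$, we also have $N\rho\to\infty$.

### 3.1 Asymptotic behaviour of motif frequencies

**Theorem 1.** *Under (5), for all $g$ and $h$:*

*(i) $\widehat{\mathbb V}_s/\mathbb V_s\to1$ in probability;*

*(ii) $(F_s-\phi_s)\big/\sqrt{\widehat{\mathbb V}_s}\xrightarrow{D}\mathcal N(0,1)$;*

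*(iii) $W_s\to0$ in probability.*

*Sketch of proof.* Up to a negligible error, $F_s/\phi_s-1$ is a sum of one term per node and one term per edge of $s$ (Lemma 1). This gives normality. The term attached to a node depends only on its type and degree, and the stars in (3) reproduce exactly these degrees. The node terms therefore cancel in $\log(F_s/\overline F_s)$ (Lemma 2), which gives (iii). The full proof is in Section 4.2.

**Remark 1.** Part (iii) contradicts Theorem 1 of OLR. The decisive error is their Lemma 1, which claims that $(\overline F_s-\phi_s)/\sqrt{\mathbb V_s}$ tends to $0$. By (i)–(iii), this ratio tends to $\mathcal N(0,1)$. Their proof discards terms of size
$$
\frac{\phi_s}{\mathbb E\Gamma_k}\sqrt{\frac{\operatorname{Var}(\Gamma_k)}{\mathbb V_s}},
$$
and (12) below shows that these are of order $1$.

**Remark 2.** In their Section 4.1, OLR observe non-normal behaviour of $W_s$ for two motifs. They attribute it to fluctuations of $\overline F_s$ at finite size, and propose a delta-method correction without a limit theorem. Theorem 2 below is a closed-form result in the same spirit. Their plots in which $W_s$ looks normal use $a=b=1/3$, which violates $a+b<2/d$ for the motifs shown.

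### 3.2 Goodness-of-fit tests

By Theorem 1, comparing $|W_s|$ with a normal quantile gives a test of asymptotic level $0$. We give two ways to recover the nominal level.

**Splitting the network.** Fix two node-disjoint blocks $A$ and $B$, each with $\lfloor m/2\rfloor$ top nodes and $\lfloor n/2\rfloor$ bottom nodes. A superscript indicates the block on which a quantity is computed. This standard device gives an observable statistic that is valid under exactly the hypotheses of OLR.

**Corollary 1.** *Under (5), for all $g$ and $h$,*
$$
\frac{F_s^A-\overline F_s^{B}}{\sqrt{\widehat{\mathbb V}_s^A+\widehat{\mathbb V}_s^B}}\xrightarrow{D}\mathcal N(0,1).
$$

**Changing the denominator.** To use the whole network, we need the true scale of $F_s-\overline F_s$. Define
$$
\sigma_s^2=\sum_{uv\in s}\ \sum_{u'v'\in s}
\left(\frac{g_{d_u+d_{u'}-1}}{g_{d_u}g_{d_{u'}}}-1\right)
\left(\frac{h_{e_v+e_{v'}-1}}{h_{e_v}h_{e_{v'}}}-1\right). \tag{6}
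$$
Let $\widehat\sigma_s^2$ be the same expression with each $g_k$ replaced by $\Gamma_k/F_1^k$ and each $h_k$ by $\Lambda_k/F_1^k$. No super-motif has to be enumerated.

**Theorem 2.** *Assume (5), and let $s$ be connected and not a star. Suppose that $g$ is not constant on $\{g>0\}$ and that $h$ is not constant on $\{h>0\}$. Then $\sigma_s>0$ and*
$$
\frac{\sqrt{mnF_1}\,\big(F_s-\overline F_s\big)}{\widehat\sigma_s\,\overline F_s}\xrightarrow{D}\mathcal N(0,1).
$$

**Illustration.** For the path with three edges, only the middle edge contributes to (6), so
$$
\sigma_s^2=(g_3/g_2^2-1)(h_3/h_2^2-1).
$$
For the four-cycle, $\sigma_s^2$ is 16 times larger. With the functions $g(u)=2u$ and $h(v)=3v^2$ simulated by OLR, the two values are $1/42$ and $8/21$.

We do not determine the limit law of $F_s-\overline F_s$ in all the cases excluded from Theorem 2. The next example shows that some exclusion is necessary.

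**Proposition 1.** *Let $s$ be the four-cycle, $g=2\cdot\mathbf 1_{[0,1/2]}$ and $h=1$. Under (5),*
$$
m\big(F_s/\overline F_s-1\big)\to1\quad\text{in probability.}
$$
*Hence $\mathbb P(F_s>\overline F_s)\to1$, and no positive denominator, random or not, makes $F_s-\overline F_s$ asymptotically $\mathcal N(0,1)$.*

**Remark 3.** Cancellation of node effects has been exploited before. Gao and Lafferty (2017) test a relation between edge, vee and triangle frequencies in unipartite graphs. The closest result to Theorem 2 that we know is Corollary 8 of Le Minh (2026). It concerns a particular $U$-statistic of a product-form Poisson array with fixed intensity, whose node projections vanish while its edge projection does not. We know of no earlier proof that $W_s$ is degenerate.

### 3.3 Comparison of two networks

Theorem 2 of OLR claims a standard normal limit for a statistic comparing two networks, and it rests on the same Lemma 1. When the two networks have equal dimensions, their statistic is the one below.

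**Corollary 2.** *Let $\mathcal G^A$ and $\mathcal G^B$ be independent B-EDD graphs with the same dimensions and parameters, satisfying (5). Then*
$$
\frac{\big(F_s^A-\overline F_s^{B}\big)-\big(F_s^B-\overline F_s^{A}\big)}{\sqrt{\widehat{\mathbb V}_s^A+\widehat{\mathbb V}_s^B}}\xrightarrow{D}\mathcal N(0,4).
$$

In this setting, the two-sided test of nominal level 5% has asymptotic level about 33%. Halving the statistic corrects it.

## 4 Proofs

### 4.1 Definitions and technical lemmas

Besides the law of large numbers and Slutsky's lemma, we use only the bounded case of Lindeberg's theorem: *a sum of independent centred variables, divided by its standard deviation, converges to $\mathcal N(0,1)$ if the summands are uniformly bounded by a quantity negligible with respect to that standard deviation.*

All our statements concern laws only. We may therefore take the $U_i$ and $V_j$ from two infinite sequences that do not depend on $N$.

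**Scales.** Write $\|\cdot\|$ for the $L^2$ norm and put $\varepsilon=(mn\rho)^{-1/2}$. Since $\rho\to0$ and $N\rho\to\infty$,
$$
N^{-1}=o(\varepsilon),\qquad \varepsilon=o(N^{-1/2}). \tag{7}
$$
Set $\delta=\varepsilon$ if $g=h=1$, and $\delta=N^{-1/2}$ otherwise.

**Node and edge terms.** Let $\xi_{ij}=G_{ij}/\rho-x_iy_j$. Given $(U,V)$, these variables are independent and centred, with variances $O(1/\rho)$ uniformly. For $k,l\geq1$, with the convention $0^0=1$, define
$$
A_k=\frac1m\sum_i\Big(\frac{x_i^k}{g_k}-1\Big),\qquad
B_l=\frac1n\sum_j\Big(\frac{y_j^l}{h_l}-1\Big),\qquad
Z_{k,l}=\frac1{mn}\sum_{i,j}\xi_{ij}\frac{x_i^{k-1}y_j^{l-1}}{g_kh_l}.
$$
Then $\|Z_{k,l}\|=O(\varepsilon)$. The terms $A_k$ and $B_l$ have norm $O(N^{-1/2})$, and they vanish if $g=h=1$. For a motif $t$ with degrees $d_u,e_v$, put
$$
L_t=\sum_uA_{d_u}+\sum_vB_{e_v}+\sum_{uv\in t}Z_{d_u,e_v},
\qquad\text{so that}\quad \|L_t\|=O(\delta). \tag{8}
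$$

The last sentence of each of the next two lemmas is needed only for Proposition 1.

**Lemma 1.** *Assume (5), and let $t$ be either $s$ or any fixed star. Then*
$$
F_t/\phi_t=1+L_t+R_t,\qquad \|R_t\|=o(\varepsilon).
$$
*If $g=h=1$ and $N\rho^2\to\infty$, then $\|R_t\|=o(1/N)$.*

*Proof.* Fix an embedding $\alpha$. For a node $w$ of $t$ with degree $k_w$, let $(z_w,\mu_w)$ be $(x_{\alpha(w)},g_{k_w})$ if $w$ is a top node, and $(y_{\alpha(w)},h_{k_w})$ otherwise. By (2),
$$
\frac{Y_t(\alpha)}{\phi_t}=\frac{\prod_{uv\in t}\big(z_uz_v+\xi_{\alpha(u)\alpha(v)}\big)}{\prod_w\mu_w}.
$$
Multiply out the numerator. Let $H$ be the set of edges that contribute a factor $\xi$, and $\mathcal V(H)$ the set of their endpoints. Each node outside $\mathcal V(H)$ carries the factor $z_w^{k_w}/\mu_w=1+(z_w^{k_w}/\mu_w-1)$. Multiplying these out too, we write $Y_t(\alpha)/\phi_t$ as the sum of
$$
T_{H,I}(\alpha)=\prod_{uv\in H}\xi_{\alpha(u)\alpha(v)}
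\prod_{w\in\mathcal V(H)}\frac{z_w^{\,k_w-\deg_Hw}}{\mu_w}
\prod_{w\in I}\Big(\frac{z_w^{k_w}}{\mu_w}-1\Big)
$$
over all edge sets $H$ and all node sets $I$ disjoint from $\mathcal V(H)$.

Fix $(H,I)$, and let $J=\mathcal V(H)\cup I$ and $r=|J|$. We claim that
$$
\mathbb E\big[T_{H,I}(\alpha)T_{H,I}(\beta)\big]=0\quad\text{unless }\alpha(J)=\beta(J).
$$
Indeed, suppose that $\alpha(w)\notin\beta(J)$ for some $w\in J$. If $w\in I$, its factor is centred and independent of all the other factors. If $w\in\mathcal V(H)$, some $\xi_{ij}$ incident to $\alpha(w)$ occurs exactly once, so the product has mean $0$ given $(U,V)$.

The pairs with $\alpha(J)=\beta(J)$ form a proportion $O(N^{-r})$ of all pairs. By the Cauchy–Schwarz inequality, each contributes at most $\mathbb E\,T_{H,I}(\alpha)^2=O(\rho^{-|H|})$. The average $\overline T_{H,I}$ of $T_{H,I}(\alpha)$ over $\alpha$ therefore satisfies
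$$
\|\overline T_{H,I}\|^2=O\big(N^{-r}\rho^{-|H|}\big). \tag{9}
$$

The term with $r=0$ equals $1$. The terms with $r=1$, together with those with $r=2$ and $|H|=1$, add up to $L_t$. The other terms make up $R_t$, and (9) bounds their squared norms as follows.

- If $r=2$ and $H=\emptyset$, the bound is $O(N^{-2})$.
- If $r\ge3$ and $|H|\le r-1$, the bound is $O(N^{-3}\rho^{-2})$, because $N\rho\to\infty$.
- If $r\geq 3$ and $|H|\ge r$, then $H$ contains a cycle. Hence $t=s$ and, as $t$ is bipartite, $r\ge4$. The bound is $O(N^{-4}\rho^{-d})=o(N^{-2})$ by (5).

All three bounds are $o(\varepsilon^2)$, since $\varepsilon^2=\Theta(N^{-2}\rho^{-1})$.

If $g=h=1$, the terms of the first kind vanish. If moreover $N\rho^2\to\infty$, the other two bounds are $o(N^{-2})$. ∎

In particular, $F_t/\phi_t=1+O_P(\delta)$ for every star $t$. By (2) and (3), it follows that
$$
\overline F_S/\phi_S=1+O_P(\delta)\qquad\text{for every fixed motif }S. \tag{10}
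$$

**Lemma 2.** *Under (5), $F_s/\overline F_s=1+\Delta+o_P(\varepsilon)$, where*
$$
\Delta=\frac1{mn}\sum_{i,j}\xi_{ij}\,\psi(x_i,y_j),\qquad
\psi(x,y)=\sum_{uv\in s}\Big(\frac{x^{d_u-1}}{g_{d_u}}-1\Big)\Big(\frac{y^{e_v-1}}{h_{e_v}}-1\Big).
$$
*If $g=h=1$ and $N\rho^2\to\infty$, then $F_s/\overline F_s=1+o_P(1/N)$.*

*Proof.* Let $t$ be $s$ or a star. Since $\delta^2=O(1/N)=o(\varepsilon)$, Lemma 1 gives
$$
\log(F_t/\phi_t)=L_t+R_t+O_P(\delta^2)=L_t+o_P(\varepsilon). \tag{11}
$$
For the top star with $k$ edges, $L_t=A_k+kB_1+kZ_{k,1}$. For the bottom star with $l$ edges, $L_t=B_l+lA_1+lZ_{1,l}$. By (2) and (3), $\log(\overline F_s/\phi_s)$ thus equals, up to $o_P(\varepsilon)$,
$$
\sum_u\big(A_{d_u}+d_uB_1+d_uZ_{d_u,1}\big)+\sum_v\big(B_{e_v}+e_vA_1+e_vZ_{1,e_v}\big)-d\,(A_1+B_1+Z_{1,1}).
$$
Because $\sum_ud_u=\sum_ve_v=d$, this is
$$
\sum_uA_{d_u}+\sum_vB_{e_v}+\sum_{uv\in s}\big(Z_{d_u,1}+Z_{1,e_v}-Z_{1,1}\big).
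$$
Subtracting it from $L_s$ removes all the node terms:
$$
\log(F_s/\overline F_s)=\sum_{uv\in s}\big(Z_{d_u,e_v}-Z_{d_u,1}-Z_{1,e_v}+Z_{1,1}\big)+o_P(\varepsilon)=\Delta+o_P(\varepsilon).
$$
As $\|\Delta\|=O(\varepsilon)$, exponentiating proves the first claim.

If $g=h=1$, then $\Delta=0$ because $\psi(1,1)=0$, and $\delta^2=o(1/N)$. If moreover $N\rho^2\to\infty$, the error in (11) is $o_P(1/N)$, which gives the second claim. ∎

### 4.2 Proof of Theorem 1

**Normality.** We first write $F_s/\phi_s-1=X+X'$, where $\|X\|=\Theta(\delta)$, $\|X'\|=o(\delta)$, and $X$ is a sum of independent centred variables bounded by $o(\delta)$.

- If $g$ or $h$ is not constant, take $X=\sum_uA_{d_u}+\sum_vB_{e_v}$. It is a sum of $m+n$ independent terms of size $O(1/N)$, and
$$
\|X\|^2=\frac1m\operatorname{Var}\Big(\sum_u\frac{x_1^{d_u}}{g_{d_u}}\Big)+\frac1n\operatorname{Var}\Big(\sum_v\frac{y_1^{e_v}}{h_{e_v}}\Big).
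$$
Both polynomials are strictly increasing on $\mathbb R^+$, so at least one of the two variances is positive.
- If $g=h=1$, take $X=L_s=dZ_{1,1}$. It is a sum of $mn$ independent terms of size $O(\varepsilon^2)$, and $\|X\|^2=d^2(1-\rho)\varepsilon^2$.

In both cases $\|X'\|=o(\delta)$, by Lemma 1 and (7). Hence $\sqrt{\mathbb V_s}/\phi_s\sim\|X\|$, and Lindeberg's theorem gives
$$
\mathbb V_s=\Theta(\phi_s^2\delta^2),\qquad \frac{F_s-\phi_s}{\sqrt{\mathbb V_s}}\xrightarrow{D}\mathcal N(0,1). \tag{12}
$$
The same argument proves (12) with any star in place of $s$.

**Plug-in variance.** By (4) and (10),
$$
\big|\widehat{\mathbb V}_s-\mathbb V_s\big|\le O_P(\delta)\sum_S\pi_S(\phi_S+\phi_s^2)
=O_P(\delta)\Big(\mathbb V_s+2\phi_s^2\sum_S\pi_S\Big).
$$
Here $\sum_S\pi_S$ is the probability that two random embeddings share a node, which is $O(1/N)$. Dividing by $\mathbb V_s$ and using (12) and (7), we get
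$$
\widehat{\mathbb V}_s/\mathbb V_s-1=O_P\Big(\delta+\frac1{N\delta}\Big)=o_P(1).
$$
This proves (i), and (ii) follows from (12).

**Degeneracy of $W_s$.** If $g=h=1$, then $\Delta=0$. Otherwise $\|\Delta\|=O(\varepsilon)=o(\delta)$. In both cases, Lemma 2 and (10) give $F_s-\overline F_s=o_P(\phi_s\delta)$. Together with (12) and (i), this proves (iii). ∎

### 4.3 Proof of Corollaries 1 and 2

In both settings we have two independent, identically distributed B-EDD graphs satisfying (5). Let $\mathbb V_s$ be the common variance of their frequencies. Put $\zeta^A=(F_s^A-\phi_s)/\sqrt{\mathbb V_s}$, and define $\zeta^B$ likewise. By (12), $(\zeta^A,\zeta^B)$ converges to a pair of independent standard normal variables.

By Theorem 1, $(\overline F_s^{A}-\phi_s)/\sqrt{\mathbb V_s}=\zeta^A+o_P(1)$ and $\widehat{\mathbb V}_s^A/\mathbb V_s\to1$ in probability, and likewise for $B$. The two statistics therefore equal
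$$
\frac{\zeta^A-\zeta^B}{\sqrt2}+o_P(1)\qquad\text{and}\qquad\sqrt2\,(\zeta^A-\zeta^B)+o_P(1),
$$
respectively. ∎

### 4.4 Proof of Theorem 2

**The limiting variance.** For $k,k'\ge1$, expanding and using $g_1=1$ gives
$$
\mathbb E\Big[x_1\Big(\frac{x_1^{k-1}}{g_k}-1\Big)\Big(\frac{x_1^{k'-1}}{g_{k'}}-1\Big)\Big]=\frac{g_{k+k'-1}}{g_kg_{k'}}-1.
$$
The same identity holds for $h$, so $\sigma_s^2=\mathbb E[x_1y_1\psi(x_1,y_1)^2]$. Moreover,
$$
g_{k+k'-1}-g_kg_{k'}=\tfrac12\,\mathbb E\big[x_1x_2\,(x_1^{k-1}-x_2^{k-1})(x_1^{k'-1}-x_2^{k'-1})\big]\ge0.
$$
The inequality is strict when $k,k'\ge2$, because $g$ is not constant on $\{g>0\}$. The same holds for $h$. In particular, every term of (6) is nonnegative.

A connected graph in which every edge has an endpoint of degree $1$ is a star. Hence $s$ has an edge $uv$ with $d_u,e_v\ge2$. The term $u'v'=uv$ of (6) is then positive, so $\sigma_s>0$.

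**Normality.** We have
$$
\Delta/\varepsilon=\varepsilon\sum_{i,j}(G_{ij}-\rho x_iy_j)\,\psi(x_i,y_j).
$$
Given $(U,V)$, this is a sum of independent centred variables of size $O(\varepsilon)$, with variance
$$
\frac1{mn}\sum_{i,j}x_iy_j\,\psi(x_i,y_j)^2+O(\rho).
$$
Since $\psi$ is a polynomial, this double average is a fixed linear combination of products of empirical moments of $(x_i)$ and $(y_j)$. By the strong law of large numbers, it tends to $\sigma_s^2$ almost surely.

Lindeberg's theorem gives $\Delta/\varepsilon\xrightarrow{D}\mathcal N(0,\sigma_s^2)$ conditionally on almost every $(U,V)$. By dominated convergence, the same holds unconditionally.

Finally, Lemma 1 applied to stars shows that $F_1/\rho\to1$ and $\widehat\sigma_s^2\to\sigma_s^2$ in probability. By Lemma 2, the statistic of Theorem 2 equals $\Delta/(\varepsilon\sigma_s)+o_P(1)$. ∎

### 4.5 Proof of Proposition 1

Let $M$ be the number of top nodes with $U_i\le1/2$, so that $M/m\to1/2$ almost surely. The other top nodes are isolated. Delete them, and mark with a prime the quantities computed on the remaining graph.

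Given $U$, this graph is a B-EDD graph with dimensions $M,n$, density $2\rho$ and $g=h=1$. Since $d=4$, condition (5) gives $N\rho^2\to\infty$. Lemma 2, applied conditionally on $U$, yields $F_s'/\overline F{}_s'=1+o_P(1/N)$.

Restoring the isolated nodes multiplies $F_1$ and $\Gamma_2$ by $M/m$. It multiplies $F_s$ and $\Lambda_2$ by $M(M-1)/(m(m-1))$. Therefore
$$
\frac{F_s}{\overline F_s}=\frac{F_sF_1^4}{\Gamma_2^2\Lambda_2^2}
=\frac{M(m-1)}{m(M-1)}\cdot\frac{F_s'}{\overline F{}_s'}
=\Big(1+\frac{m-M}{m(M-1)}\Big)\big(1+o_P(1/N)\big)
=1+\frac{1+o_P(1)}m.
$$
∎
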